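# Exact Task-Averaged Regret for Online Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an online learner can gain from a sequence of $T$ similar convex tasks, each with $m$ losses that are $G$-Lipschitz. In the Euclidean setting, a tuning-free gradient-based method attains task-averaged regret $G\sqrt m\,(V+2(D^*\log T+D)/T)$. Here $V$ is the standard deviation of the task optima, $D^*$ is their normalized diameter, and $D$ is the diameter of the action space. In high dimensions the same expression, with $1/4$ in place of $2$, is a lower bound. We then go below $GV\sqrt m$ by identifying the optimal leading term, constant included, for every distribution of task optima. A single meta-algorithm, which is not efficient, attains this term from subgradients alone. In dimension $d\ge5$ its remainder is $O(GD\sqrt m\,T^{-2/d})$, which is optimal up to a universal constant.

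## 1 Introduction

A meta-learner uses the tasks it has already solved to do better on the next one. Gradient-based methods such as MAML (Finn et al., 2017) and Reptile (Nichol et al., 2018) do so by learning where gradient descent should start. Khodak, Balcan and Talwalkar (2019a) analyzed this approach using online convex optimization (OCO). Their main theorem states that when the optimal actions of the tasks lie in a set of unknown diameter $D^*$, the task-averaged regret (TAR) can be made

$$\bar{\mathbf R}\le O\Big(D^*+\frac{D\log T}{D^*T}\Big)\sqrt m. \tag{1}$$

The leading term in their explicit bound is $\frac92GD^*\sqrt m$, and they prove a lower bound of the same order.

They also observe that restarting from the previous task's optimum is within a constant factor of (1). The benefit of learning from many tasks rather than one therefore lies in the constant, and in structure that the diameter does not record. In this work we characterize both. Our contributions are as follows:

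- We give a Euclidean algorithm, as cheap per step as gradient descent, with TAR at most $G\sqrt m\,(V+2(D^*\log T+D)/T)$, where $V\le D^*$ (Theorem 2.1). The leading constant is exact and both remainder terms are necessary (Theorem 2.2).
- We assign to each distribution $\mu$ of optimal actions a value $W_m(\mu)$, which is at most the average regret bound of optimally tuned mirror descent with any regularizer. In every norm, one meta-algorithm attains $W_m$ with leading constant one on all task sequences, without computing optimal actions (Theorem 3.1).
- We show that $W_m(\mu)$ cannot be improved for any $\mu$. In the Euclidean case with $d\ge5$, we show that the optimal rate of convergence to it, uniformly in $m$, is $T^{-2/d}$ (Theorems 3.2 and 3.3).

### 1.1 Related Work

**Online Meta-Learning:** The closest successor of (1) is the ARUBA analysis of Khodak et al. (2019b), which gives TAR $\tilde O(V+\min\{(1+1/V)T^{-1/2},T^{-1/4}\})\sqrt m$. Inserting the sharp regret bound of gradient descent would give that analysis leading constant one, but would leave the slow remainder. Using gradients only, Cesa-Bianchi et al. (2022) obtain order $G\sqrt m(V+D/\sqrt T)$ in our notation. Denevi et al. (2020) replace $V$ by a mean deviation, with logarithmic factors and a $T^{-1/2}$ remainder. Meunier and Alquier (2021) tune parametric families of within-task methods by minimizing their regret bounds. Section 3 applies their form of meta-loss to the family of all methods.

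**Comparator-Dependent Regret:** Achievable single-task regret bounds are studied by Koolen (2013), McMahan and Orabona (2014), Foster et al. (2015), and Zhang and Ramdas (2026). From this literature we take potential functions and the duality with martingales. Adding the iterates of two learners is an idea of Cutkosky (2019), and our treatment of constraints is that of Cutkosky (2020).

**Games and Nonparametric Learning:** Competing with the Bayes value of an empirical distribution goes back to Robbins (1951) and Hannan (1957). Martingale problems similar to our formula for $W_m$ arise in games with incomplete information (Mertens and Zamir, 1977; Gensbittel, 2013). Our aggregation scheme is the algorithmic chaining of Cesa-Bianchi and Lugosi (1999) and Cesa-Bianchi et al. (2017).

## 2 Sharp Guarantees for Parameter-Transfer

We first fix the setting, then describe a modification of online gradient descent (OGD), and finally prove matching upper and lower bounds. Throughout, $\|\cdot\|$ is the Euclidean norm. The symbols $c,C$ denote positive universal constants, which in particular do not depend on $d$.

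### 2.1 Task-Averaged Regret and Task Similarity

**Setting 2.1.** The action space $\Theta\subset\mathbb R^d$ is compact and convex with diameter $D>0$. In round $i\in[m]$ of task $t\in[T]$ the learner plays $\theta_{t,i}\in\Theta$ and suffers a convex loss $\ell_{t,i}(\theta_{t,i})$. Each loss has, at every point, a subgradient in a known symmetric compact convex set $K$. The learner observes such a subgradient $g_{t,i}$ at $\theta_{t,i}$. We write $G=\max_{g\in K}\|g\|$ and $\sigma=G\sqrt m$. The **Euclidean case** is $K=\{g:\|g\|\le G\}$.

Other choices of $K$ express Lipschitzness in other norms. For comparators $\mathbf u\in\Theta^T$ let

$$\bar{\mathbf R}(\mathbf u)=\frac1T\sum_{t=1}^T\sum_{i=1}^m\big(\ell_{t,i}(\theta_{t,i})-\ell_{t,i}(u_t)\big).$$

The TAR is $\bar{\mathbf R}=\bar{\mathbf R}(\theta_1^*,\dots,\theta_T^*)$, where $\theta_t^*$ minimizes $\sum_i\ell_{t,i}$ over $\Theta$. We measure similarity by

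$$V^2=\min_\phi\frac1T\sum_{t=1}^T\|\theta_t^*-\phi\|^2,\qquad D^*=\max_{s,t}\frac{\|\theta_s^*-\theta_t^*\|}{\sqrt2}.$$

This $D^*$ is the quantity in (1) for the regularizer $\frac12\|\cdot\|^2$, and $V\le D^*$. In this section we work in the Euclidean case. As in (1), $\theta_t^*$ is available once task $t$ ends.

### 2.2 A Quartic Potential

The first lemma lets us design iterates in $\mathbb R^d$ without losing a constant.

**Lemma 2.1** (Cutkosky, 2020). *Let $y\in\mathbb R^d$ and $\theta=\mathrm{Proj}_\Theta(y)$. Given $g$, define the surrogate gradient $\tilde g=g$ if $\langle g,y-\theta\rangle\ge0$. Otherwise let $\tilde g$ be the component of $g$ orthogonal to $y-\theta$. Then $\|\tilde g\|\le\|g\|$, and $\langle g,\theta-u\rangle\le\langle\tilde g,y-u\rangle$ for all $u\in\Theta$.*

**Lemma 2.2.** *Let $g_1,\dots,g_m$ have norm at most $G$, let $S_i=g_1+\dots+g_i$, and set*

$$z_i=4\big(\|S_{i-1}\|^2+(3(m-i)+1)G^2\big)S_{i-1}. \tag{2}$$

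*Then, with $s=\|S_m\|/\sigma$,*

$$\sum_{i=1}^m\langle g_i,S_{i-1}\rangle\ge\frac{\sigma^2}2(s^2-1),\qquad\sum_{i=1}^m\langle g_i,z_i\rangle\ge\sigma^4(s^4-3).$$

OGD moves along $-S_{i-1}$ and relies on the first inequality. Its regret bound is quadratic in the distance to the comparator, so an unexpectedly distant task is expensive. We add a small step along $-z_i$, which makes such tasks cheaper and pays for the error in estimating $V$.

### 2.3 Learning the Initialization and the Scale

The initialization below is the running mean used by Khodak et al. (2019a). The within-task update and its tuning are different.

> **Algorithm 1.** For each task $t$:
>
> 1. If $t=1$, take any $\phi_1\in\Theta$, $v_1=D$ and $\beta_1=0$. Otherwise let $n=t-1$ and set
> $$\phi_t=\frac1n\sum_{s\le n}\theta_s^*,\quad Q_n=\sum_{s\le n}\|\theta_s^*-\phi_t\|^2,\quad v_t=\frac{\sqrt{tQ_n}}n,\quad\beta_t=\frac{v_t}{2n}+\frac D{9n^{3/2}}.$$
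> 2. In round $i$, let $S_{i-1}$ be the sum of this task's surrogate gradients so far, and define $z_i$ by (2). Play the projection onto $\Theta$ of
> $$y_i=\phi_t-\frac{v_t}\sigma S_{i-1}-\frac{\beta_t}{\sigma^3}z_i.$$

Both $\phi_t$ and $Q_n$ can be updated incrementally. The algorithm thus uses $O(d)$ memory, and $O(d)$ time plus one projection per round. It does not need to know $V$, $D^*$ or $T$.

**Theorem 2.1.** *In the Euclidean case, on every task sequence, Algorithm 1 satisfies*

$$\bar{\mathbf R}\le G\sqrt m\Big(V+2\,\frac{D^*\log T+D}T\Big).$$

*Proof Sketch.* Let $\Psi_t=\sqrt{tQ_t}$, so that $\Psi_T=TV$. As a function of $\|\theta_t^*-\phi_t\|$, the potential $\Psi_t$ has a convex conjugate whose graph is an arc of an ellipse. The choices of $v_t$ and $\beta_t$ make the gains in Lemma 2.2 dominate this conjugate. The regret on task $t$ is then at most $\sigma(\Psi_t-\Psi_{t-1}+O(\beta_t))$, which telescopes. The full proof is in Appendix B.1. ∎

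All our lower bounds allow the learner to randomize, to see each loss function in full after playing, and to know the distribution from which the instance is drawn.

**Theorem 2.2.** *Consider the Euclidean case with $T\ge2$, $d\ge mT$ and $\Theta$ a ball of diameter $D$. For every prescribed $D^*\in(0,D/8]$ there is a random task sequence with unique optimal actions, with this value of $D^*$, and with $V=D^*\sqrt{1-1/T}$, on which every learner has*

$$\mathbb E\,\bar{\mathbf R}\ge G\sqrt m\Big(V+\frac14\,\frac{D^*\log T+D}T\Big).$$

The two theorems match for every $m$, including the few-shot regime. They show that a logarithm in the remainder is unavoidable once the leading constant is sharp, and that it multiplies $D^*$ rather than $D$.

## 3 Optimal Guarantees for Every Task Distribution

Theorem 2.2 concerns the worst arrangement of optima with a given spread. We now ask what can be achieved on each particular arrangement, and we allow any $K$.

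### 3.1 The Value of a Distribution

**Definition 3.1.** A *method* $A$ is a sequence of Borel maps $x_i^A:K^{i-1}\to\Theta$, $i\in[m]$, from past gradients to actions. Its *regret profile*, and the *value* of a probability measure $\mu$ on $\Theta$, are

$$\rho_A(u)=\sup_{g\in K^m}\sum_{i=1}^m\langle g_i,x_i^A-u\rangle,\qquad W_m(\mu)=\inf_A\int\rho_A\,d\mu.$$

Mirror descent with any regularizer, initialization and learning rate is a method. So when $\mu$ is the empirical distribution of the optima, $W_m(\mu)$ is at most the leading terms of (1) and of the ARUBA bound above, for all Bregman regularizers at once.

Call a law of $(u,g_1,\dots,g_m)\in\Theta\times K^m$ a *coupling* if $u\sim\mu$. Call it a *martingale coupling* if also $\mathbb E[g_i\mid g_1,\dots,g_{i-1}]=0$ for all $i$.

**Proposition 3.1.** *For every $K$,*

$$W_m(\mu)=\max_{\text{couplings}}\ \inf_A\ \mathbb E\sum_i\langle g_i,x_i^A-u\rangle. \tag{3}$$

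*In the Euclidean case,*

$$W_m(\mu)=\max_{\text{martingale couplings}}\mathbb E\Big\langle u,-\sum_ig_i\Big\rangle\le\sigma V(\mu), \tag{4}$$

*where $V(\mu)^2=\mathbb E\|u-\mathbb Eu\|^2$. If $V(\mu)>0$, equality holds exactly when $(u-\mathbb Eu)/V(\mu)$ is distributed as the endpoint of a martingale started at $0$ with $m$ steps of length $m^{-1/2}$.*

**Remark 3.1.** The gap in (4) appears already on two points. With equal masses, $W_m(\mu)/(\sigma V(\mu))\to\sqrt{2/\pi}$ as $m\to\infty$. With masses $p$ and $1-p$, the ratio is at most $\sqrt{2p\log(1/p)/(1-p)}$, which vanishes with $p$. Both facts are proved in Appendix B.3.

### 3.2 Attaining the Value from Subgradients

Let $\mu_{\mathbf u}$ be the empirical distribution of $u_1,\dots,u_T$, and let $\mu_T$ be that of $\theta_1^*,\dots,\theta_T^*$. Define

$$r_d(T)=\begin{cases}T^{-1/2}&d\le3,\\T^{-1/2}\log(2T)&d=4,\\T^{-2/d}&d\ge5.\end{cases}$$

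**Theorem 3.1.** *Let $\kappa=G\sqrt m$ in the Euclidean case and $\kappa=Gm$ otherwise. There is a deterministic meta-algorithm, depending only on $\Theta,K,m,T$ and observing one subgradient per round, such that on every task sequence and for all $\mathbf u\in\Theta^T$,*

$$\bar{\mathbf R}(\mathbf u)\le W_m(\mu_{\mathbf u})+C\kappa D\,r_d(T).$$

*In particular, $\bar{\mathbf R}\le W_m(\mu_T)+C\kappa D\,r_d(T)$.*

*Proof Sketch.* The linearized loss of a method on a task is bounded by a concave Lipschitz function of that task's gradient sum. In a weighted uniform norm these functions have entropy $(C/\varepsilon)^{d/2}$, whatever $m$ is, so we can aggregate all methods by chaining. The weights introduce a penalty that is quartic in the gradient sum, and Lemma 2.2 cancels it. The algorithm and full proof are in Appendix B.4. ∎

This guarantee needs neither an oracle for $\theta_t^*$ nor the quadratic-growth assumption that Khodak et al. (2019a) use in place of one. Its remainder decays slowly, but this need not cost anything substantial relative to other algorithms.

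**Corollary 3.1.** *Let $T\ge2$, and suppose each loss is revealed after it is suffered and varies by at most $b\le GD$ over $\Theta$. Given any baseline meta-algorithm, with TAR $\bar{\mathbf R}_{\rm base}$, there is a meta-algorithm that on every sequence satisfies*

$$\bar{\mathbf R}\le\min\Big\{\bar{\mathbf R}_{\rm base}+\frac{b\sqrt m}T,\ \ W_m(\mu_T)+C\kappa D\,r_d(T)+Cb\sqrt{\frac{m\log T}T}\Big\}.$$

The baseline may be Algorithm 1, or the algorithm behind (1) with any Bregman regularizer. For $d\ge4$ the last term is absorbed by the one before it.

### 3.3 Lower Bounds

The value is optimal for each distribution separately.

**Theorem 3.2.** *Fix any probability measure $\mu$ on $\Theta$.*

*(a) For every $K$ there are i.i.d. tasks with comparators $u_t\sim\mu$ on which every learner has $\mathbb E\,\bar{\mathbf R}(\mathbf u)\ge W_m(\mu)$.*

*(b) In the Euclidean case there are i.i.d. tasks with unique optimal actions $\theta_t^*\sim\mu$ on which every learner has $\mathbb E\,\bar{\mathbf R}\ge W_m(\mu)-CGD\sqrt{\log(2m)}$.*

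Since $W_m$ is an infimum of linear functionals, $\mathbb EW_m(\mu_{\mathbf u})\le W_m(\mu)$ whenever each $u_t\sim\mu$. As $T\to\infty$, Theorem 3.1 therefore matches (a) exactly for every $m$, and it matches (b) up to $o(\sqrt m)$. The rate in $T$ is optimal as well.

**Theorem 3.3.** *Consider the Euclidean case with $\Theta$ a ball, $d\ge3$ and $m\ge CT^{4/d}$. There are i.i.d. tasks with unique optimal actions on which every learner has*

$$\mathbb E\big[\bar{\mathbf R}-W_m(\mu_T)\big]\ge c\,GD\sqrt m\,T^{-2/d}.$$

For $d\ge5$ and small $\varepsilon$, it follows that $(\Theta(1)/\varepsilon)^{d/2}$ tasks are necessary and sufficient to come within $\varepsilon GD\sqrt m$ of the value for all $m$. By contrast, $GV\sqrt m$ is reached at the dimension-free rate of Theorem 2.1.

## 4 Conclusion

We have found the exact leading constant and the order of the remainder for Euclidean parameter-transfer. We have also identified the optimal leading term for each distribution of task optima, and the number of tasks needed to attain it.

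Several questions remain. The algorithm of Theorem 3.1 mixes up to $e^T$ methods and is not practical. We do not know whether its rate is optimal for small $m$ or outside the Euclidean case. Finally, we assumed a common task length and a per-round Lipschitz bound, and we have not extended the efficient guarantee of Theorem 2.1 to other Bregman geometries.

## A Background and Auxiliary Results

### A.1 Standard Tools

**Exponential weights** (Cesa-Bianchi and Lugosi, 2006, proof of Theorem 2.2). Suppose the losses of $N$ experts at time $t$ lie in an interval of length $b_t$. Then exponential weights with uniform prior and rate $\eta$ has regret at most $\frac{\log N}\eta+\frac\eta8\sum_tb_t^2$.

**Minimax theorem** (Sion, 1958). Let $X,Y$ be convex subsets of topological vector spaces, with $Y$ compact. If $f$ is continuous and affine in each argument separately, then $\inf_X\max_Yf=\max_Y\inf_Xf$.

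**Martingale tails** (Pinelis, 1994, Theorem 3.5). A Euclidean martingale started at $0$, with at most $m$ increments of norm at most $G$, satisfies $\mathbb P(\max_i\|S_i\|\ge r)\le2e^{-r^2/(2mG^2)}$.

### A.2 Within-Task Lemmas

*Proof of Lemma 2.1.* If $\langle g,y-\theta\rangle\ge0$ the claim is immediate. Otherwise let $e=(y-\theta)/\|y-\theta\|$, so that $\tilde g=g-\langle g,e\rangle e$ and $\|\tilde g\|\le\|g\|$. Then

$$\langle\tilde g,y-u\rangle=\langle\tilde g,\theta-u\rangle=\langle g,\theta-u\rangle-\langle g,e\rangle\langle e,\theta-u\rangle.$$

Here $\langle g,e\rangle<0$, and $\langle e,\theta-u\rangle\ge0$ because $\theta$ is the projection of $y$. ∎

*Proof of Lemma 2.2.* The first claim follows from $\|S_m\|^2=\sum_i(2\langle g_i,S_{i-1}\rangle+\|g_i\|^2)$.

For the second, let $P_n(S)=\|S\|^4+6nG^2\|S\|^2+3n^2G^4$. For $\|g\|\le G$ we have $\|S+g\|^2\le\|S\|^2+G^2+2\langle S,g\rangle$. Squaring, and using $\langle S,g\rangle^2\le G^2\|S\|^2$, gives

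$$\|S+g\|^4\le\|S\|^4+6G^2\|S\|^2+G^4+4(\|S\|^2+G^2)\langle S,g\rangle.$$

Since $1+6n+3n^2\le3(n+1)^2$, it follows that

$$P_n(S+g)\le P_{n+1}(S)+4\big(\|S\|^2+(3n+1)G^2\big)\langle S,g\rangle.$$

Thus $P_{m-i}(S_i)\le P_{m-i+1}(S_{i-1})+\langle z_i,g_i\rangle$. Summing over $i$ yields $\|S_m\|^4\le3\sigma^4+\sum_i\langle z_i,g_i\rangle$. ∎

Taking expectations shows that any martingale started at $0$ with increments of norm at most $G$ satisfies

$$\mathbb E\|S_m\|^4\le3m^2G^4. \tag{5}$$

### A.3 Entropy of Convex Functions

The exponent $d/2$ below is due to Bronshtein (1976). We need a weighted version with a universal constant. We derive it by applying the counting argument of Kolmogorov and Tikhomirov (1959) to Moreau envelopes.

**Lemma A.1.** *Let $\mathcal C$ be the set of 1-Lipschitz convex functions on $\mathbb R^d$ with $|f(0)|\le1$. For $\varepsilon\in(0,4]$, it can be partitioned into at most $\exp((C/\varepsilon)^{d/2})$ classes such that any $f,f'$ in one class satisfy $|f(s)-f'(s)|\le\varepsilon(1+\|s\|^2)$ for all $s$.*

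*Proof.* We first show that for $\delta\in(0,1]$, at most $\exp((C/\delta)^d)$ classes suffice for accuracy $4\delta^2$ on the unit ball.

The Moreau envelope $e_f(y)=\min_s\{f(s)+\frac12\|y-s\|^2\}$ is convex and 1-Lipschitz, and its gradient is 1-Lipschitz. On the ball $B$ of radius 2 it is bounded by 4 in absolute value. Moreover $f(s)=\max_y\{e_f(y)-\frac12\|y-s\|^2\}$, with the maximum attained on $s+\partial f(s)$. Hence

$$\sup_{\|s\|\le1}|f(s)-f'(s)|\le\sup_B|e_f-e_{f'}|.$$

Take a maximal $\delta$-separated subset of $B$. It has $N\le(5/\delta)^d$ points. Since $B$ is connected, they can be ordered so that each point after the first is within $2\delta$ of an earlier one. At each net point $y$, record $\lfloor e_f(y)/\delta^2\rfloor$ and a net point nearest to $\nabla e_f(y)$. By Taylor's theorem, envelopes with equal records differ on $B$ by at most $\delta^2+2\delta^2+\delta^2/2\le4\delta^2$.

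There are at most $10N/\delta^2$ possible records at the first point. At any later point, consider the record at its earlier neighbor. It confines the recorded gradient to a ball of radius $4\delta$, which contains at most $9^d$ net points. It also confines the value to an interval of length $7\delta^2$. The number of complete records is therefore at most $(10N/\delta^2)(8\cdot9^d)^N\le\exp((C/\delta)^d)$.

Now for each $j\ge0$, apply this to the functions $2^{-j}f(2^j\,\cdot)\in\mathcal C$ with accuracy $\varepsilon2^{j-2}$. Once this accuracy exceeds 4, one class suffices. The logarithm of the size of the common refinement is at most $\sum_j(C2^{-j}/\varepsilon)^{d/2}\le(C'/\varepsilon)^{d/2}$. Within a class, $|f-f'|\le\varepsilon4^{j-1}$ on the ball of radius $2^j$ for every $j$, which implies the claim. ∎

## B Proofs of the Main Results

### B.1 Upper Bound for Parameter-Transfer

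*Proof of Theorem 2.1.* Fix a task $t$ and write $\mathbf R_t$ for its regret. Let $v=v_t$, $\beta=\beta_t$, $r=\|\theta_t^*-\phi_t\|\le D$ and $s=\|S_m\|/\sigma$. Convexity and Lemmas 2.1 and 2.2 give

$$\frac{\mathbf R_t}\sigma\le\frac1\sigma\sum_i\langle\tilde g_i,y_i-\theta_t^*\rangle\le rs-\frac v2(s^2-1)-\beta(s^4-3). \tag{6}$$

For $t=1$ the right side is at most $r^2/(2D)+D/2\le D$.

Now let $t=n+1\ge2$ and $\Psi_t=\sqrt{tQ_t}$. The usual variance update is $Q_t=Q_n+\frac ntr^2$, so

$$\Psi_t=\sqrt{n^2v^2+nr^2},\qquad\Psi_n=nv\,(1+1/n)^{-1/2}.$$

We claim that

$$rs\le\Psi_t-nv+\frac v2s^2+\beta s^4. \tag{7}$$

With $x=s^2/n$, the right side equals $\Psi_t-nv(1-\frac x2-\frac{x^2}2)+\frac{D\sqrt n}9x^2$.

- Suppose $x\le1$. Cauchy–Schwarz gives $rs+nv\sqrt{1-x}\le\Psi_t$. Also $\sqrt{1-x}\ge(1-x)(1+\frac x2)=1-\frac x2-\frac{x^2}2$, because $(1-x)(1+\frac x2)^2\le1$. This proves (7).
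- Suppose $x>1$. Then $1-\frac x2-\frac{x^2}2<0$ and $rs\le r\sqrt n+D\sqrt n(\sqrt x-1)$. We have $r\sqrt n\le\Psi_t$ and $\sqrt x-1\le\frac{27}{256}x^2\le\frac{x^2}9$, so (7) holds again.

The inequality $(1+a)^{-1/2}\le1-\frac a2+\frac{3a^2}8$ for $a\ge0$ gives $\Psi_n\le nv-\frac v2+\frac{3v}{8n}$. Substituting (7) into (6),

$$\frac{\mathbf R_t}\sigma\le\Psi_t-nv+\frac v2+3\beta\le\Psi_t-\Psi_n+\frac{15v}{8n}+\frac D{3n^{3/2}}.$$

Finally, $Q_n=\frac1n\sum_{j<k\le n}\|\theta_j^*-\theta_k^*\|^2\le(n-1){D^*}^2$. Hence $v\le D^*$, and $v=0$ when $n=1$. Summing over tasks, with $\Psi_1=0$ and $\Psi_T=TV$,

$$\frac{T\bar{\mathbf R}}\sigma\le D+TV+\frac{15}8D^*\sum_{n=2}^{T-1}\frac1n+\frac D3\sum_{n\ge1}n^{-3/2}\le TV+2D^*\log T+2D.\qquad∎$$

### B.2 Lower Bound for Parameter-Transfer

*Proof of Theorem 2.2.* Center $\Theta$ at $0$. Take orthonormal vectors $e_{t,i}$ and independent uniform signs $\xi_{t,i}$. Let $c_1=0$ and $r_1=D/2-\sqrt2D^*$. For $t\ge2$, let $c_t$ be the mean of $u_1,\dots,u_{t-1}$ and let $r_t=D^*\sqrt{t/(t-1)}$. Define

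$$u_t=c_t+\frac{r_t}{\sqrt m}\sum_i\xi_{t,i}e_{t,i},\qquad\ell_{t,i}(\theta)=G\,\|\Pi_{t,i}(\theta-u_t)\|,$$

where $\Pi_{t,i}$ is the orthogonal projection that erases the coordinates $e_{t,j}$ with $j\ne i$.

We show by induction that all pairwise distances among the $u_t$ equal $\sqrt2D^*$. If this holds for $u_1,\dots,u_n$, each of them is at squared distance ${D^*}^2\frac{n-1}n$ from $c_{n+1}$. The displacement $u_{n+1}-c_{n+1}$ is orthogonal to their span and has squared length ${D^*}^2\frac{n+1}n$. The two squared lengths sum to $2{D^*}^2$, as required. It follows that every $u_t$ lies in $\Theta$.

The losses are convex, $G$-Lipschitz and nonnegative, and $\sum_i\ell_{t,i}$ vanishes only at $u_t$. So $\theta_t^*=u_t$, and $D^*$ and $V$ are as stated.

The losses before round $(t,i)$ do not depend on $\xi_{t,i}$. Therefore

$$\mathbb E\,\ell_{t,i}(\theta_{t,i})\ge G\,\mathbb E\big|\langle\theta_{t,i},e_{t,i}\rangle-\xi_{t,i}r_t/\sqrt m\big|\ge Gr_t/\sqrt m,$$

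and $T\,\mathbb E\bar{\mathbf R}\ge\sigma\sum_tr_t$. Using $\sqrt{1+1/n}\ge1+(\sqrt2-1)/n$, $TV\le D^*(T-\frac12)$ and $D^*\le D/8$,

$$\sum_tr_t-TV\ge\frac D2-\Big(\sqrt2+\frac12\Big)D^*+(\sqrt2-1)D^*\log T\ge\frac{D+D^*\log T}4.\qquad∎$$

### B.3 Duality for the Value

*Proof of Proposition 3.1.* For any method and any coupling, $\mathbb E\sum_i\langle g_i,x_i^A-u\rangle\le\int\rho_A\,d\mu$. This gives "$\ge$" in (3). It also gives "$\ge$" in the equality of (4), since $\mathbb E\langle g_i,x_i^A\rangle=0$ under a martingale coupling.

For the reverse direction, apply the minimax theorem to the convex set of continuous methods and the weakly compact convex set of couplings. For a continuous $A$, the maximum over couplings equals $\int\rho_A\,d\mu$, because a maximizing $g\in K^m$ can be selected measurably in $u$. So there is a coupling under which every continuous method has expected regret at least $W_m(\mu)$. The same then holds for Borel methods, by approximating them in $L^1$ by continuous maps and projecting onto $\Theta$. This proves (3).

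In the Euclidean case, repeat the argument with continuous maps into $\mathbb R^d$. Lemma 2.1 turns any such maps into a method whose profile is no larger, so the inf–max is still at least $W_m(\mu)$. For a fixed coupling, $\mathbb E\sum_i\langle g_i,x_i\rangle$ is linear in the maps $x_i$. It vanishes identically for a martingale coupling and is unbounded below for any other. This proves the equality in (4).

Under a martingale coupling, $S=\sum_ig_i$ has mean zero and $\mathbb E\|S\|^2=\sum_i\mathbb E\|g_i\|^2\le\sigma^2$. Cauchy–Schwarz gives $\mathbb E\langle u-\mathbb Eu,-S\rangle\le\sigma V(\mu)$. Equality holds exactly when, almost surely, every $\|g_i\|=G$ and $-S/\sigma=(u-\mathbb Eu)/V(\mu)$. ∎

*Proof of Remark 3.1.* Write $u=u_0+ae\mathbf 1_E$, where $a>0$, $\|e\|=1$ and $\mathbb P(E)=p$. Then $V(\mu)=a\sqrt{p(1-p)}$, and the objective in (4) is $a\,\mathbb E[N\mathbf 1_E]$ with $N=-\langle S,e\rangle$.

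By Jensen's inequality and Hoeffding's lemma, $e^{\lambda\mathbb E[N\mid E]}\le e^{\lambda^2\sigma^2/2}/p$ for all $\lambda>0$. Hence $W_m(\mu)\le ap\sigma\sqrt{2\log(1/p)}$.

For $p=\frac12$ the objective is at most $\frac a2\mathbb E|N|$. Replacing the increments of $N$, from last to first, by independent $\pm G$ signs cannot decrease the mean of a convex function. The simple random walk attains the resulting bound when $E$ is determined by its sign, with ties broken by a coin. The limit $\sqrt{2/\pi}$ follows from the central limit theorem. ∎

### B.4 Attaining the Value

*Proof of Theorem 3.1.* Translate so that $0\in\Theta$. Profiles are continuous and nonnegative. Let $\mathcal A$ be the set of methods with $\min\rho_A\le\kappa D$. If $\kappa=Gm$ this includes every method, and in the Euclidean case (4) gives $W_m(\mu)<\kappa D$. Either way, the infimum defining $W_m$ may be restricted to $\mathcal A$.

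**Meta-losses.** For $A\in\mathcal A$ and $s\in\mathbb R^d$ let

$$F_A(s)=\min_{u\in\Theta}\Big\{\frac{\rho_A(u)}{\kappa D}+\frac{\langle s,u\rangle}D\Big\}.$$

Then $-F_A\in\mathcal C$. For any $g\in K^m$ with sum $S$, and any $u\in\Theta$,

$$\sum_i\langle g_i,x_i^A\rangle\le\kappa D\,F_A(S/\kappa)\le\rho_A(u)+\langle S,u\rangle. \tag{8}$$

Let $\delta_k=2^{2-k}$. By Lemma A.1 and successive refinement, $\mathcal A$ has nested partitions $\mathcal P_0=\{\mathcal A\},\mathcal P_1,\dots$ with two properties:

- Methods in one cell of $\mathcal P_k$ satisfy $|F_A(s)-F_{A'}(s)|\le\delta_k(1+\|s\|^2)$ for all $s$.
- $\log|\mathcal P_k|\le H_k:=(C_02^k)^{d/2}$, for a universal $C_0\ge1$.

Let $J$ be the largest $k\ge1$ with $H_k\le T$, or $0$ if there is none. The cells of $\mathcal P_0,\dots,\mathcal P_J$ form a tree. Fix one representative method in each leaf, and put

$$\varepsilon=\delta_J+\sum_{k=1}^J\delta_{k-1}\sqrt{H_k/T}.$$

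Since $H_{J+1}>T$, we have $\delta_J\le8C_0T^{-2/d}$. Successive terms of the sum have ratio $2^{d/4-1}$. For $d\ge5$ the sum is at most a constant times its last term, which is at most $2\delta_J$. For $d\le3$ it is at most a constant times its first term, which is $O(T^{-1/2})$. For $d=4$ it has $O(\log2T)$ terms of that order. Thus $\varepsilon\le Cr_d(T)$.

> **Algorithm 2.** Set $\beta=2\varepsilon D$ in the Euclidean case and $\beta=0$ otherwise. Each cell of $\mathcal P_{k-1}$, for $k\in[J]$, runs exponential weights over its children with rate $\sqrt{8H_k/T}/\delta_{k-1}$. On task $t$:
>
> 1. Multiply the weights down the tree to obtain a distribution $p_t$ on the representatives.
> 2. Run all representatives on the task's surrogate gradients $\tilde g_{t,i}$, and form $z_{t,i}$ from these gradients by (2). Play the projection onto $\Theta$ of
> $$y_{t,i}=\sum_Ap_t(A)\,x_i^A-\frac\beta{\sigma^3}z_{t,i}.$$
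> 3. Let $s_t=\kappa^{-1}\sum_i\tilde g_{t,i}$. Charge each cell the mean of $F_A(s_t)$ under $p_t$ conditioned on that cell, and update the weights.

When $\beta=0$ we have $y_{t,i}\in\Theta$, so $\tilde g_{t,i}=g_{t,i}$. The surrogate gradients therefore lie in $K$ in both cases.

**Chaining.** Let $w_t=1+\|s_t\|^2\ge1$. On task $t$, the losses of the children of a cell of $\mathcal P_{k-1}$ lie in an interval of length $\delta_{k-1}w_t$. The regret of that cell to any child is thus at most

$$\delta_{k-1}\sqrt{\frac{H_k}{8T}}\Big(T+\sum_tw_t^2\Big)\le\delta_{k-1}\sqrt{\frac{H_k}T}\sum_tw_t^2.$$

Fix $B\in\mathcal A$ and add these bounds along the path to its leaf. Replacing the representative of that leaf by $B$ costs at most $\delta_J\sum_tw_t$. Hence

$$\sum_t\sum_Ap_t(A)F_A(s_t)\le\sum_tF_B(s_t)+\varepsilon\sum_tw_t^2.$$

Combining this with convexity, Lemma 2.1 and both inequalities in (8),

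$$T\bar{\mathbf R}(\mathbf u)\le\sum_{t,i}\langle\tilde g_{t,i},y_{t,i}-u_t\rangle\le\sum_t\rho_B(u_t)+\sum_t\Big(\varepsilon\kappa Dw_t^2-\frac\beta{\sigma^3}\sum_i\langle\tilde g_{t,i},z_{t,i}\rangle\Big).$$

**Cancelling the weights.** If $\kappa=Gm$, then $w_t\le2$ and each bracket is at most $4\varepsilon\kappa D$. In the Euclidean case, $w_t^2\le2+2\|s_t\|^4$, and Lemma 2.2 bounds each bracket by

$$\varepsilon\sigma D\big(2+2\|s_t\|^4-2(\|s_t\|^4-3)\big)=8\varepsilon\sigma D.$$

Dividing by $T$ and taking the infimum over $B$ completes the proof. ∎

*Proof of Corollary 3.1.* We use the asymmetric aggregation of Even-Dar et al. (2008) and Sani et al. (2014). Run Algorithm 2 and the baseline side by side, with actions $x_j$ and $x_j'$ in rounds $j\le mT$. Define

$$\pi=\tfrac12\sqrt{(\log T)/T},\qquad\eta=\pi/\sqrt m,\qquad\gamma_j=\frac{\ell_j(x_j')-\ell_j(x_j)}b\in[-1,1].$$

Let $a_1=\pi$ and $a_{j+1}=a_j(1+\eta\gamma_j)$. Play $\lambda_jx_j+(1-\lambda_j)x_j'$ with $\lambda_j=a_j/(1+a_j)$. By convexity, the total loss is at most that of the baseline minus $b\sum_j\lambda_j\gamma_j$.

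We have $1+a_{j+1}=(1+a_j)(1+\eta\lambda_j\gamma_j)$, and $x-x^2\le\log(1+x)\le x$ for $|x|\le\frac12$. Therefore

$$\eta\sum_j\lambda_j\gamma_j\ge\log(1+a_{mT+1})-\pi\ge\max\Big\{0,\ \log\pi+\eta\sum_j\gamma_j-\eta^2mT\Big\}-\pi.$$

The total loss thus exceeds that of the baseline by at most $b\sqrt m$. It exceeds that of Algorithm 2 by at most $b\sqrt m\,(1+\pi T+\pi^{-1}\log\pi^{-1})\le Cb\sqrt{mT\log T}$. ∎

### B.5 Optimality of the Value

*Proof of Theorem 3.2.* (a) Draw the tasks independently from a maximizing coupling in (3), with losses $\langle g_i,\cdot\rangle$. Conditioned on the earlier tasks and on its random seed, the learner acts on task $t$ as a method. Its expected regret against $u_t$ is therefore at least $W_m(\mu)$.

(b) We use the following construction to make the comparator the optimal action. Suppose $(u,g_1,\dots,g_{m-k})$ is a martingale coupling whose sum $S$ satisfies $\|S\|<kG$ almost surely. Present the losses $\langle g_i,\cdot\rangle$, followed by $k$ copies of $G\|\cdot-u\|$. The total loss has the unique minimizer $u$. The learner has expected loss zero in the linear rounds and nonnegative regret in the others. So independent tasks of this form give

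$$\mathbb E\,\bar{\mathbf R}\ge\mathbb E\langle u,-S\rangle. \tag{9}$$

Let $k=\min\{m,\lceil\sqrt{2m\log m}\,\rceil+2\}$. Take a maximizer in (4) and delete the $k$ rounds with the smallest $\mathbb E\langle u,-g_i\rangle$. What remains is a martingale coupling with objective at least

$$(1-k/m)W_m(\mu)\ge W_m(\mu)-kGD/\sqrt m.$$

If $k<m$, set all gradients to zero after the partial sum first has norm at least $(k-2)G$. This preserves the martingale property and ensures $\|S\|<kG$. By Pinelis's inequality, stopping occurs with probability at most $2/m$. Conditioned on the past at the stopping time, the discarded sum has mean zero and expected norm at most $G\sqrt m$. So the objective changes by at most $2GD/\sqrt m$. The claim follows from (9), since $(k+2)/\sqrt m\le C\sqrt{\log(2m)}$. ∎

### B.6 Optimality of the Rate

By scaling, assume that $G=1$ and that $\Theta$ is the ball of radius 6 about $0$. The proof rests on the fact that a martingale moving at full speed cannot come to rest on isolated points. A finite sample therefore has a smaller value than the distribution it came from.

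**Lemma B.1.** *Let $\nu$ be finitely supported on $\Theta$. Call an atom isolated if it is at distance more than $h$ from all other atoms, and let $p$ be the total mass of the isolated atoms. If $j\in[m]$ and $\tau=j/m\le h^2/384$, then*

$$W_m(\nu)\le\frac{\sqrt m}2\Big(1+\int\|u\|^2d\nu-\frac\tau4\Big(p-\frac{32\tau}{h^2}\Big)\Big).$$

*Proof.* Take a maximizer in (4) and let $Y_i=-(g_1+\dots+g_i)/\sqrt m$. Then

$$W_m(\nu)=\frac{\sqrt m}2\big(1+\mathbb E\|u\|^2-\Delta\big),\qquad\Delta=\mathbb E\|u-Y_m\|^2+\big(1-\mathbb E\|Y_m\|^2\big).$$

Let $\mathcal F$ be generated by $g_1,\dots,g_{m-j}$. Put $U=Y_m-Y_{m-j}$ and $q=\mathbb E[\|U\|^2\mid\mathcal F]\le\tau$. Orthogonality of increments gives $1-\mathbb E\|Y_m\|^2\ge\mathbb E(\tau-q)\ge0$. By (5), $\mathbb E[\|U\|^4\mid\mathcal F]\le3\tau^2$.

Let $E\in\mathcal F$ be the event that $Y_{m-j}$ is within $h/4$ of an isolated atom $a$, which is then unique. On $E$ there are two cases. If $\|U\|\le h/4$, then $a$ is the atom nearest to $Y_m$. If $\|U\|>h/4$, then $\|Y_m-a\|^2\le4\|U\|^2\le64\|U\|^4/h^2$. In both cases,

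$$\|Y_m-u\|^2\ge\|Y_m-a\|^2-64\|U\|^4/h^2.$$

On $E$ we also have $\mathbb E[\|Y_m-a\|^2\mid\mathcal F]\ge q$. Therefore

$$\Delta\ge\mathbb E\big[\mathbf 1_E\,(q-192\tau^2/h^2+\tau-q)\big]\ge\frac\tau2\,\mathbb P(E).$$

Since $\mathbb E\|u-Y_{m-j}\|^2\le2\Delta+2\tau$, Markov's inequality gives $\mathbb P(E)\ge p-32(\Delta+\tau)/h^2$. Rearranging, with $1+16\tau/h^2\le2$, yields $\Delta\ge\frac\tau4(p-32\tau/h^2)$. ∎

*Proof of Theorem 3.3.* Set

$$h=\tfrac14(2T)^{-1/d},\qquad k=\lceil7\sqrt m\,\rceil,\qquad n=m-k,\qquad\tau=\frac{\lfloor h^2m/1000\rfloor}m.$$

If $m\ge CT^{4/d}$ with $C$ large enough, then $n\ge h^{-2}$ and $h^2/2000\le\tau\le h^2/1000$.

**The tasks.** We build a martingale from $0$ with $n$ steps of length $n^{-1/2}$ and independent uniform signs. It steps along $\pm e_1$ until its first coordinate has absolute value at least 4. After that it steps along a direction in $\mathrm{span}(e_2,e_3)$ orthogonal to its current position. Apply an independent uniformly random orthogonal map to the whole path, and call the endpoint $u$.

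Then $\mathbb E\|u\|^2=1$ and $\|u\|^2\le25+1$, so $u\in\Theta$. Let $g_i$ be $-\sqrt n$ times the $i$th step. This is a martingale coupling with sum $S=-\sqrt n\,u$, and $\|S\|<k$. By (9), the resulting tasks have optimal actions that are independent copies of $u$, and

$$\mathbb E\,\bar{\mathbf R}\ge\sqrt n\ge\sqrt m-8. \tag{10}$$

**Isolation.** Let $Z_i$ be the unstopped walk with steps $\pm n^{-1/2}$ driven by the same signs. We have $\mathbb EZ_n^2=1$ and $\mathbb EZ_n^4\le3$. The Paley–Zygmund and Doob inequalities give

$$\mathbb P\big(\tfrac12\le\|u\|\le3\big)\ge\mathbb P\big(|Z_n|\ge\tfrac12\big)-\mathbb P\big(\max_i|Z_i|>3\big)\ge\tfrac3{16}-\tfrac1{27}>\tfrac17.$$

Fix $y$ with $\frac12\le\|y\|\le3$. The event $\|u-y\|\le h$ imposes two conditions.

- It forces $\|u\|<4$, so $\|u\|=|Z_n|$ lies within $h$ of $\|y\|$. The atoms of $Z_n$ have spacing $2/\sqrt n$ and mass at most $1/\sqrt n$. This condition therefore has probability at most $2(h\sqrt n+1)/\sqrt n\le4h$.
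- It forces the direction of $u$, which is uniform given $\|u\|$, to lie within $4h\le1$ of that of $y$. Such a cap has area at most that of a hemisphere of radius $4h$. Its probability is therefore at most $(4h)^{d-1}$.

Thus $\mathbb P(\|u-y\|\le h)\le(4h)^d=1/(2T)$. By a union bound, each $\theta_t^*$ is more than $h$ from all the others with probability at least $1/14$. So the isolated mass $p$ of $\mu_T$ satisfies $\mathbb Ep\ge1/14$.

**Conclusion.** Applying Lemma B.1 to $\mu_T$ and taking expectations,

$$\mathbb EW_m(\mu_T)\le\sqrt m\Big(1-\frac\tau8\Big(\frac1{14}-\frac{32}{1000}\Big)\Big)\le\sqrt m\Big(1-\frac\tau{240}\Big).$$

Together with (10), this gives $\mathbb E[\bar{\mathbf R}-W_m(\mu_T)]\ge\sqrt m\,\tau/240-8$. Since $\tau\ge cT^{-2/d}$, the assumption $m\ge CT^{4/d}$ with $C$ large enough makes the first term at least 16. The difference is then at least $\sqrt m\,\tau/480$, which proves the theorem. ∎
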